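# Eigenvalue Distribution and Stability of Histopolation Differentiation Matrices on Mapped Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial histopolation with constant weight on a mesh $x_i=g(i/N)$ of $[-1,1]$ reduces the transport equation and the heat equation to linear systems governed by the first and second order spectral differentiation matrices of the mesh. In this paper, we find the limiting eigenvalue distribution of both non-normal matrix sequences for almost every mesh map $g$ whose derivative is positive inside the interval and vanishes at most to finite order at its ends. Here "almost every" refers to one arbitrarily small random $C^\infty$ perturbation of $g$, independent of $N$. The limit is given by a mountain pass formula for the logarithmic potential of the mesh. If this potential is convex and the node density is bounded, no perturbation is needed, provided that the mesh is symmetric in the second order case. For the uniform mesh, the first order eigenvalue symbol is $\frac12\log(1+e^{\mathrm i\theta})$, and asymptotically one third of the modes are unstable. We also show that any of these meshes which is asymptotically sparser than the cosine mesh at the inflow point has a positive proportion of unstable modes, and that the clustering exponent in this barrier is sharp.

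## 1. Introduction

Histopolation recovers a polynomial from its averages over the cells of a mesh. Guessab, Nudo and Serra-Capizzano [1, 2] studied the corresponding matrices $H_N$ on mapped meshes $x_i=g(i/N)$ through GLT theory. In [2] they identified the singular value symbol and proved that it vanishes on a set of positive measure for every admissible mesh except $g(y)=-\cos(\pi y)$.

We address the eigenvalue counterpart of this problem. The eigenvalues of $H_N$ depend on the chosen polynomial basis. An intrinsic spectrum appears when the histopolant is used to evolve the cell averages, as in the spectral volume method [3]. It is the spectrum of a spectral differentiation matrix, and it decides whether the scheme has exponentially growing modes. These matrices are not normal, so singular value information does not determine their eigenvalues; see [4] for a recent account of this difficulty for locally Toeplitz sequences.

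Earlier asymptotic results concern nodes related to classical orthogonal polynomials. For the first derivative we refer to Dubiner [5], Trefethen and Trummer [6], who demonstrated the extreme sensitivity of the spectrum, and Wang and Waleffe [7]. For Gauss and Radau nodes the eigenvalues are rescaled poles of Padé approximants of $e^z$, located by Saff and Varga [8]. For the second derivative we refer to Gottlieb and Lustman [9] and to Weideman and Trefethen [10], who found that a proportion $2/\pi$ of the Chebyshev and Legendre eigenvalues is accurate. To our knowledge, no limit law was available for a general node distribution.

We obtain such a law, for both orders, in Theorem 2.1. It holds for almost every mesh map. Theorem 2.2 removes the exceptional set for a class that contains the uniform mesh and the exponential mesh of [2]. Theorem 2.3 gives a necessary condition and a sufficient condition for stability on unperturbed meshes.

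The expression of the characteristic polynomial through derivatives of the node polynomial is classical [9, 11]. So is the use of randomness to bound a logarithmic potential from below; see [12, 13]. The main new step is a duality argument. Paths of integration bound the characteristic polynomial from above, while Hermite integrals over separating contours show that its sensitivity to the nodes has the same exponential size.

Section 2 introduces the matrices and states the results. Sections 3 and 4 contain the upper and lower bounds and the proof of the limit law. Section 5 treats unperturbed meshes and stability. Examples are worked out in Section 6, and Section 7 lists open problems.

## 2. Histopolation differentiation matrices and the main results

Let $-1=x_0<x_1<\dots<x_N=1$ and $h_i=x_i-x_{i-1}$, and let $\mathbb P_N$ denote the polynomials of degree at most $N$. Given cell averages $\bar v_1,\dots,\bar v_N$, let $p\in\mathbb P_{N-1}$ be their histopolant. Its coefficient vector is $H_N^{-1}\bar v$, where $H_N$ is the matrix of [2] for the constant weight. We consider the conservative scheme
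$$h_i\,\frac{d\bar v_i}{dt}=\phi_{i-1}-\phi_i,\qquad i=1,\dots,N .$$
For $v_t+v_x=0$ with $v(-1,t)=0$, the fluxes are $\phi_0=0$ and $\phi_i=p(x_i)$ otherwise. For $v_t=v_{xx}$ with insulated ends, they are $\phi_0=\phi_N=0$ and $\phi_i=-p'(x_i)$ otherwise. In both cases $q(x)=\int_{-1}^xp$ satisfies $\frac{d}{dt}q(x_i)=-\phi_i$.

For $m\in\{1,2\}$, set $n=N+1-m$, $\Sigma_1=\{-1\}$ and $\Sigma_2=\{-1,1\}$. We define $D_N^{(m)}\in\mathbb R^{n\times n}$ by
$$D_N^{(m)}\big(q(x_i)\big)_{i=1}^n=\big(q^{(m)}(x_i)\big)_{i=1}^n,\qquad q\in\mathbb P_N,\quad q=0\text{ on }\Sigma_m .$$
The matrix of the transport scheme is similar to $-D_N^{(1)}$. The eigenvalues of the heat scheme are those of $D_N^{(2)}$, together with $0$.

Let $\nu_N^{(m)}$ be the normalized counting measure of the zeros of
$$\zeta\mapsto\det\big((N\zeta)^mI-D_N^{(m)}\big).$$
Its image under $\zeta\mapsto\zeta^m$ is the eigenvalue distribution of $N^{-m}D_N^{(m)}$.

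A sequence of meshes is called *regular with limit $\mu$* if the following conditions hold.

**(R1)** The measures $\frac1N\sum_{i=1}^N\delta_{x_i}$ converge weakly to $\mu$, and the potential $u(z)=\int\log|z-t|\,d\mu(t)$ is finite and continuous on $\mathbb C$.

**(R2)** We have $(\min_ih_i)^{1/N}\to1$, and $\frac1N\sum_{i=1}^{N-1}\log|a-x_i|\to u(a)$ for $a=\pm1$.

Let $\mathcal G$ be the class of maps $g\in C^1([0,1])$ such that
$$g(0)=-1,\qquad g(1)=1,\qquad g'(y)\ge c\,\big(y(1-y)\big)^k\quad\text{for some }c>0,\ k\ge0 .$$
For $g\in\mathcal G$ the meshes $x_i=g(i/N)$ are regular, and their limit $\mu_g$ is the image of Lebesgue measure under $g$. Indeed, $g^{-1}$ is Hölder continuous, and the functions $\log(1\pm g)$ are monotone and integrable.

To describe the limit, we set, for $\zeta\ne0$,
$$f_\zeta(z)=u(z)-\operatorname{Re}(\zeta z),\qquad d_\zeta(a,b)=\inf_\gamma\ \sup_{z\in\gamma}f_\zeta(z).$$
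Here $a\neq b$ belong to $\{-1,1,\infty\}$, and $\gamma$ runs over the paths in $\mathbb C$ joining them. A path to $\infty$ means an unbounded path. Let $t_\zeta$ be the sum of the two smallest of the three numbers $d_\zeta(a,b)$. We define
$$
\begin{aligned}
W_1(\zeta)&=d_\zeta(-1,\infty)-\operatorname{Re}\zeta,\\
W_2(\zeta)&=\max_{\xi=\pm\zeta}\ \max\big\{t_\xi,\ d_\xi(-1,\infty)+d_{-\xi}(1,\infty)-2\operatorname{Re}\xi\big\},
\end{aligned}\tag{2.1}
$$
and, in the sense of distributions on $\mathbb C$,
$$\nu_\mu^{(m)}=\frac1{2\pi m}\,\Delta\big(W_m+m\log|\zeta|\big).\tag{2.2}$$

Finally, fix a smooth function $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. With $\eta_{jk}$ independent and uniform on $[-1,1]$, put
$$\varphi(y)=\sum_{j\ge2}e^{-j^2}\sum_{k=2}^{2^j-2}\eta_{jk}\,\chi(2^jy-k).$$
Each derivative of $\varphi$ has a deterministic bound and vanishes at $0$ and $1$. Hence, for $g_0\in\mathcal G$, all realizations of $g_0+\delta\varphi$ belong to $\mathcal G$ when $\delta$ is small enough.

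**Theorem 2.1.** *Let $m\in\{1,2\}$. For the limit $\mu$ of any regular sequence, $\nu_\mu^{(m)}$ is a probability measure. Moreover, the following statements hold.*

*(i) Let $g_0\in\mathcal G$, let $\delta>0$ be small enough, and set $g=g_0+\delta\varphi$. With probability one, the meshes $x_i=g(i/N)$ satisfy $\nu_N^{(m)}\to\nu_{\mu_g}^{(m)}$ weakly.*

*(ii) Take any regular sequence with limit $\mu$. Displace its interior nodes independently and uniformly in $[-\varepsilon_N,\varepsilon_N]$, where $\varepsilon_N\le N^{-1}\min_i h_i$ and $\varepsilon_N^{1/N}\to1$. With probability one, the displaced meshes satisfy $\nu_N^{(m)}\to\nu_\mu^{(m)}$ weakly.*

Statement (i) is what we mean by "almost every mesh map", in the spirit of prevalence [14]. Remark 6.4 shows that the conclusion fails for some unperturbed regular sequences. For the next result, we set
$$G(z)=\int\frac{d\mu(t)}{z-t},\qquad \Psi(z)=u(z)-\operatorname{Re}\big((z+1)G(z)\big),\qquad z\notin[-1,1].$$

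**Theorem 2.2.** *Consider a regular sequence whose potential $u$ is convex on $[-1,1]$. Then*
$$W_1(\zeta)=\max\Big(\{u(-1)\}\cup\{\Psi(z):G(z)=\zeta\}\Big).\tag{2.3}$$
*If, in addition, $\mu$ has a bounded density, then $\nu_N^{(1)}\to\nu_\mu^{(1)}$ weakly. If furthermore $x_{N-i}=-x_i$ for all $i$ and $N$, then also $\nu_N^{(2)}\to\nu_\mu^{(2)}$ weakly.*

Exponentially growing modes of the transport scheme correspond to eigenvalues of $D_N^{(1)}$ in $\mathbb H_-=\{\operatorname{Re}\zeta<0\}$. We call a sequence of meshes *asymptotically stable* if, for every $\varepsilon>0$, only $o(N)$ eigenvalues have real part at most $-\varepsilon N$.

**Theorem 2.3.** *Consider a regular sequence with limit $\mu$.*

*(i) Suppose that*
$$\mu([-1,-1+s])=o(\sqrt s),\qquad s\to0.\tag{2.4}$$
*Then there is $c>0$ such that, for all large $N$, at least $cN$ eigenvalues of $D_N^{(1)}$ have real part at most $-cN$.*

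*(ii) If $u$ is nondecreasing on $[-1,1]$, the sequence is asymptotically stable.*

*(iii) If $u$ is convex on $[-1,1]$, then $\nu_\mu^{(1)}(\mathbb H_-)=0$ if and only if $u$ is nondecreasing there. Among symmetric maps in $\mathcal G$ with convex potential, this happens only for $g(y)=-\cos(\pi y)$.*

## 3. Representation of the characteristic polynomials

We fix a regular sequence and $m\in\{1,2\}$, and we write $\lambda=N\zeta$ with $\zeta\ne0$. Let
$$\omega(x)=\prod_{i=1}^n(x-x_i),\qquad \omega_i(x)=\frac{\omega(x)}{x-x_i},\qquad \mathcal B=\{\omega_1,\dots,\omega_n\}\cup\{x^k\omega:0\le k<m\}.$$
The set $\mathcal B$ is a basis of $\mathbb P_N$.

The functions $u_N=\frac1N\log|\omega|$ converge to $u$ locally uniformly off $[-1,1]$ and in $L^1_{\rm loc}(\mathbb R)$. They also satisfy
$$u_N\le u+o(1)\quad\text{uniformly on }\mathbb C.\tag{3.1}$$
These facts follow from (R1) by truncating the logarithmic kernel, with Dini's theorem for (3.1).

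We shall use the following compactness theorem [15, Thm. 4.1.9].

**(S)** Let $v_N$ be subharmonic and locally uniformly bounded above on a domain. Either $v_N\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along such a subsequence, $\limsup v_N=v$ almost everywhere, and $\limsup\max_Kv_N\le\max_Kv$ for every compact set $K$.

In particular, $\limsup v_N(\zeta_N)\le v(\zeta)$ whenever $\zeta_N\to\zeta$.

**Lemma 3.1.** *Each set $\{f_\zeta<\sigma\}$ has exactly one unbounded component. It contains a ray of direction $\bar\zeta$ along which $f_\zeta$ decreases at least linearly. The numbers $d_\zeta(a,b)$ are continuous in $\zeta\neq0$, and each of the three is at most the maximum of the other two.*

**Proof.** Let $\zeta$ range in a compact subset of $\mathbb C\setminus\{0\}$ and let $\sigma\le\sigma_0$. Choose $R$ such that $u>\sigma_0$ and $|\nabla u|<|\zeta|/2$ for $|z|\ge R$.

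If $|z|\ge R$ and $f_\zeta(z)<\sigma$, then $\operatorname{Re}(\zeta z)>0$. The ray $z+s\bar\zeta$, $s\geq0$, therefore stays in $\{|z|\ge R\}$, and $f_\zeta$ decreases at least linearly along it. Such points $z$ exist, and any two such rays are joined by a distant segment inside $\{f_\zeta<\sigma\}$. This proves the first two assertions.

Consequently, $d_\zeta(a,b)$ is the infimum of the $\sigma$ for which $a$ and $b$ lie in the same component, with $\infty$ assigned to the unbounded one. This gives the last assertion.

Whether two of these points lie in the same component is decided by the values of $f_\zeta$ on $|z|\le R$. The numbers $d_\zeta(a,b)$ are locally bounded in $\zeta$. Taking $\sigma_0$ large, we obtain $|d_\zeta(a,b)-d_{\zeta'}(a,b)|\le R|\zeta-\zeta'|$ locally. ∎

The polynomial solution of $\lambda q-q'=r$ is
$$R_\lambda r(z)=\sum_{k\ge0}\frac{r^{(k)}(z)}{\lambda^{k+1}}=e^{\lambda z}\int_z^\infty e^{-\lambda w}r(w)\,dw,\tag{3.2}$$
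where the path ends with a ray of direction $\bar\zeta$. The polynomial solution of $\lambda^2q-q''=r$ is $(R_\lambda r-R_{-\lambda}r)/(2\lambda)$.

We denote by $T_\lambda r\in\mathbb C^m$ the vector of values on $\Sigma_m$ of the polynomial solution of $\lambda^mq-q^{(m)}=r$, and we set
$$F_N(\lambda)=T_\lambda\omega\quad(m=1),\qquad F_N(\lambda)=\det\big(T_\lambda\omega,\,T_\lambda(x\omega)\big)\quad(m=2).$$

**Lemma 3.2.** *Let $c_N=\omega(-1)$ if $m=1$, and $c_N=2\omega(-1)\omega(1)$ if $m=2$. Then*
$$\det\big(\lambda^mI-D_N^{(m)}\big)=c_N^{-1}\lambda^{m(N+1)}F_N(\lambda).$$

**Proof.** Define $\mathcal E,\mathcal C:\mathbb P_N\to\mathbb C^n\times\mathbb C^m$ by
$$\mathcal Eq=\big((q(x_i))_{i=1}^n,\ q|_{\Sigma_m}\big),\qquad \mathcal Cr=\big((r(x_i))_{i=1}^n,\ T_\lambda r\big).$$
The matrix $\mathcal C(\lambda^m-\partial_x^m)\mathcal E^{-1}$ is block triangular, with diagonal blocks $\lambda^mI-D_N^{(m)}$ and $I$. The operator $\lambda^m-\partial_x^m$ has determinant $\lambda^{m(N+1)}$ on $\mathbb P_N$.

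In the basis $\mathcal B$, both $\mathcal C$ and $\mathcal E$ are block triangular with first block $\operatorname{diag}(\omega'(x_i))$. Their second blocks have determinants $F_N(\lambda)$ and $c_N$, respectively. ∎

We set $w_N(\zeta)=\frac1N\log|F_N(N\zeta)|$. This function is subharmonic on $\mathbb C\setminus\{0\}$.

**Proposition 3.3.** *The functions $w_N$ are locally uniformly bounded above, and $\limsup w_N\le W_m$. The measures $\nu_N^{(m)}$ are tight. If a subsequence of $w_N$ converges in $L^1_{\rm loc}(\mathbb C\setminus\{0\})$ to a subharmonic function $w$, then $w\le W_m$ and, along this subsequence,*
$$\nu_N^{(m)}\to\frac1{2\pi m}\Delta\big(w+m\log|\zeta|\big)\quad\text{weakly}.$$

**Proof.** Integration along rays in (3.2), together with (3.1), gives the uniform bound.

For $\sigma>d_\zeta(a,b)$, we may integrate along a polygonal path in $\{f_\zeta<\sigma\}$, ending with a ray as in Lemma 3.1 if $b=\infty$. By (3.1),
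$$\Big|\int_a^be^{-\lambda z}r(z)\,dz\Big|\le e^{N(d_\zeta(a,b)+o(1))},\qquad r\in\{\omega,x\omega\}.\tag{3.3}$$
For $m=1$ this gives $\limsup w_N\le W_1$.

For $m=2$, consider the functionals $P_\pm r=R_{\pm\lambda}r(-1)$ and $Q_\pm r=R_{\pm\lambda}r(1)$. Then $4\lambda^2F_N$ is the value at $(\omega,x\omega)$ of the alternating form
$$P_+\wedge Q_++P_-\wedge Q_--P_+\wedge Q_--P_-\wedge Q_+ .$$
Up to sign, $P_+\wedge Q_+$ is the exterior product of any two of the three integral functionals in (3.3). Its value is therefore at most $e^{N(t_\zeta+o(1))}$ in modulus. The exponent for $P_+\wedge Q_-$ is at most $d_\zeta(-1,\infty)+d_{-\zeta}(1,\infty)-2\operatorname{Re}\zeta$. The other two terms correspond to $-\zeta$. Hence $\limsup w_N\le W_2$.

By (S), any limit satisfies $w\le W_m$ almost everywhere. The inequality holds everywhere because $w$ is subharmonic and $W_m$ is continuous.

Let $\zeta_j$ be the $mn$ zeros counted by $\nu_N^{(m)}$. By Lemma 3.2,
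$$U_N(\zeta):=\frac1N\sum_j\log|\zeta-\zeta_j|=w_N(\zeta)+m\,\frac{N+1}N\log|\zeta|+C_N,$$
where $C_N$ converges by (R2). The mean of $U_N$ on the unit circle is $\frac1N\sum_j\log^+|\zeta_j|$. It is bounded, which gives tightness.

By the maximum principle, the $U_N$ are locally uniformly bounded above on all of $\mathbb C$. By (S), they converge in $L^1_{\rm loc}(\mathbb C)$ along the subsequence. Taking Laplacians completes the proof. ∎

## 4. The lower bound

Let $\|r\|$ be the $\ell^1$ norm of the coefficients of $r\in\mathbb P_N$ in the basis $\mathcal B$. For a nonempty set $E\subset\{-1,1\}$, put
$$\sigma_\zeta(E)=\min\big\{d_\zeta(a,b):a\in E,\ b\in\{-1,1,\infty\}\setminus E\big\}.$$

**Lemma 4.1.** *Let $\sigma<\sigma_\zeta(E)$. For all large $N$ there is $r\in\mathbb P_N$ such that*
$$\|r\|\le e^{-N\sigma},\qquad T_\lambda r=\big(\mathbf 1_E(a)\,e^{\lambda a}\big)_{a\in\Sigma_m}.$$

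**Proof.** We first construct a separating contour. Choose $\sigma<\sigma'<\sigma''<\sigma_\zeta(E)$. For $a\in E$ with $f_\zeta(a)<\sigma''$, let $U_a$ be the component of $\{f_\zeta<\sigma''\}$ containing $a$. If $f_\zeta(a)\ge\sigma''$, let $U_a$ be a small open disc around $a$.

The set $U=\bigcup_{a\in E}U_a$ is bounded and contains $E$. Its closure misses $\{-1,1\}\setminus E$, and $f_\zeta>\sigma'$ on $\partial U$.

Take a fine grid of squares parallel to the axes, with the real axis not a grid line. Let $\Gamma$ be the oriented boundary of the union of the closed squares that meet $\overline U$. Then $f_\zeta>\sigma'$ on $\Gamma$, the cycle $\Gamma$ avoids $\pm1$, and its winding number at $a=\pm1$ is $\mathbf 1_E(a)$. It meets the real axis at finitely many points, along vertical sides. These properties hold uniformly for all sufficiently small horizontal translates of $\Gamma$.

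Fix $0<\varepsilon<(\sigma'-\sigma)/2$. Since $u_N\to u$ in $L^1_{\rm loc}(\mathbb R)$, for large $N$ there is a translate $\Gamma_N$ whose real points satisfy $u_N\ge u-\varepsilon$ and lie at distance at least $N^{-2}$ from the nodes. Near the real axis we use $|\omega(x+\mathrm iy)|\ge|\omega(x)|$ and the continuity of $u$. Away from it we use uniform convergence. This gives $u_N\ge u-2\varepsilon$ on all of $\Gamma_N$.

Hence the function
$$S(z)=\frac1{2\pi\mathrm i}\int_{\Gamma_N}\frac{e^{\lambda w}}{\omega(w)(z-w)}\,dw$$
satisfies
$$|S|+|S'|\le CN^4e^{-N(\sigma'-2\varepsilon)}\quad\text{at }x_0,\dots,x_N.\tag{4.1}$$

Let $\ell\in\mathbb P_{m-1}$ interpolate $S$ on $\Sigma_m$, and define $q\in\mathbb P_N$ by
$$q(z)=\frac1{2\pi\mathrm i}\int_{\Gamma_N}\frac{\omega(w)-\omega(z)}{w-z}\,\frac{e^{\lambda w}}{\omega(w)}\,dw-\omega(z)\ell(z).$$
Off $\Gamma_N$, Cauchy's formula gives
$$q(z)=\operatorname{ind}_{\Gamma_N}(z)\,e^{\lambda z}+\omega(z)\widetilde S(z),\qquad \widetilde S=S-\ell .$$
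Thus $r=\lambda^mq-q^{(m)}$ has the required value of $T_\lambda r$.

Since $r+\lambda^m\omega\ell\in\mathbb P_{n-1}$, we have
$$r=-\lambda^m\omega\ell+\sum_{i=1}^n\frac{r(x_i)}{\omega'(x_i)}\,\omega_i,\qquad r(x_i)=-(\omega\widetilde S)^{(m)}(x_i).$$
For $m=1$ the coefficient of $\omega_i$ is $-\widetilde S(x_i)$. For $m=2$ it is
$$-2\widetilde S'(x_i)-2\widetilde S(x_i)\sum_{1\le k\le n,\ k\ne i}\frac1{x_i-x_k}.$$
By (4.1) and (R2), $\|r\|\le e^{-N(\sigma'-2\varepsilon)+o(N)}\le e^{-N\sigma}$ for large $N$. ∎

We now define
$$M_N(\zeta)=\max_{b\in\mathcal B}|T_\lambda b|\quad(m=1),\qquad M_N(\zeta)=\max_{b,b'\in\mathcal B}\big|\det(T_\lambda b,T_\lambda b')\big|\quad(m=2).$$

**Proposition 4.2.** *If $\operatorname{Re}\zeta\ne0$, then $\liminf\frac1N\log M_N(\zeta)\ge W_m(\zeta)$.*

**Proof.** By the last assertion of Lemma 3.1, for each $a=\pm1$ there is a set $E\ni a$ with $\sigma_\zeta(E)=d_\zeta(a,\infty)$.

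For $m=1$ we take $a=-1$, apply Lemma 4.1 and use $|T_\lambda r|\le M_N\|r\|$.

For $m=2$ we use $|\det(T_\lambda r,T_\lambda r')|\le M_N\|r\|\,\|r'\|$. The three numbers $\sigma_\zeta(E)$ are the pairwise minima of the three numbers $d_\zeta(a,b)$. Hence there are $E\ne E'$ with $\sigma_\zeta(E)+\sigma_\zeta(E')=t_\zeta$. The corresponding vectors in Lemma 4.1 have determinant $\pm1$, so the lower limit is at least $t_\zeta$.

Next, choose $E\ni-1$ and $E'\ni1$ with
$$\sigma_\zeta(E)=d_\zeta(-1,\infty),\qquad \sigma_{-\zeta}(E')=d_{-\zeta}(1,\infty).$$
Since $T_{-\lambda}=T_\lambda$, we may apply Lemma 4.1 to $(\zeta,E)$ and to $(-\zeta,E')$. The two vectors have determinant $e^{-2\lambda}$ or $e^{-2\lambda}-e^{2\lambda}$. For large $N$ its modulus is at least $\frac12e^{-2N\operatorname{Re}\zeta}$. This gives the second term of $W_2$ in (2.1). Exchanging $\zeta$ and $-\zeta$ gives the remaining two. ∎

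The function $F_N$ is a polynomial of degree at most $m$ in each node. We write $\partial_i=\partial/\partial x_i$.

**Lemma 4.3.** *For fixed $\zeta\neq 0$ and large $N$,*
$$M_N(\zeta)\le CN\Big(\max_{|\lambda'-\lambda|\le1}|F_N(\lambda')|+\max\big|\partial_i^k\partial_j^lF_N(\lambda)\big|\Big),$$
*where the second maximum is over $1\le i<j\le N-1$ and $0\le k,l\le2$.*

**Proof.** Let $m=1$. Then $T_\lambda\omega=F_N$ and $T_\lambda\omega_i=-\partial_iF_N$ for $1\le i\le N$. The number $\omega^{(k)}(-1)$ is homogeneous of degree $N-k$ in the variables $1+x_i$. By (3.2) and Euler's identity,
$$\sum_{i=1}^N(1+x_i)\,\partial_iF_N=(N+1)F_N+\lambda F_N'(\lambda).$$
Together with Cauchy's estimate for $F_N'$, this controls $\partial_NF_N$.

Let $m=2$, and put $B(r,r')=\det(T_\lambda r,T_\lambda r')$. Replacing $x_i$ by $x_i+s$ changes $F_N$ into
$$F_N-s\big(B(\omega_i,x\omega)-x_iB(\omega_i,\omega)\big)+s^2B(\omega_i,\omega).$$
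This controls $B(\omega_i,\omega)$ and $B(\omega_i,x\omega)$. Finally, with $\omega_{ij}=\omega_i/(x-x_j)$,
$$B(\omega_i,\omega_j)=(x_i-x_j)\,B(\omega_{ij},x\omega_{ij})=\tfrac14(x_i-x_j)\,\partial_i^2\partial_j^2F_N .\qquad∎$$

**Proof of Theorem 2.1.** In both cases, each interior node $x_i$ has the following property. Conditionally on variables that determine all the other nodes, it is uniform on an interval of length $L_N=e^{-o(N)}$.

This is clear in case (ii). In case (i), choose $j$ with $4N\le2^j<8N$, and let $k$ be an integer nearest to $2^ji/N$. The function $\chi(2^jy-k)$ equals $1$ at $i/N$ and vanishes at every other point $i'/N$. It suffices to condition on all coefficients except $\eta_{jk}$, and we get $L_N=2\delta e^{-j^2}$.

Put $\kappa=N^{-4}L_N$. Let $P$ be a nonzero polynomial of degree at most $2$. If $s$ is at distance at least $\kappa$ from its zeros, then
$$|P^{(k)}(s)|\le2\kappa^{-2}|P(s)|,\qquad k\le2 .$$
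For $s$ uniform on an interval of length $L_N$, these inequalities fail with probability at most $4N^{-4}$. They hold trivially if $P=0$.

Fix $\zeta$. We apply this observation to $F_N$ as a function of $x_i$, and to $\partial_i^kF_N$ as a function of $x_j$. Outside an event of probability $O(N^{-2})$, all the derivatives in Lemma 4.3 are at most $4\kappa^{-4}|F_N(\lambda)|$ in modulus.

Fix a countable dense set $Z\subset\{\operatorname{Re}\zeta\neq0\}$. Every realization of the meshes is regular. By the Borel–Cantelli lemma, Lemma 4.3 and Proposition 4.2, almost surely
$$\liminf_{N\to\infty}\ \max_{|\zeta'-\zeta|\le1/N}w_N(\zeta')\ge W_m(\zeta)\qquad\text{for all }\zeta\in Z.$$
By (S), every subsequence of $w_N$ has a further subsequence with a subharmonic limit $w$, and $w\ge W_m$ on $Z$. Since $w$ is upper semicontinuous and $W_m$ is continuous, $w\ge W_m$ everywhere.

Proposition 3.3 now gives $w=W_m$ and the weak convergence. The first assertion of the theorem follows from (ii). ∎

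## 5. Further results for unperturbed meshes

In this section we write $W=W_1$, $u_0=u(-1)$ and $\zeta=\alpha+\mathrm i\tau$. Thus
$$W(\zeta)=\inf_\gamma\sup_{z\in\gamma}\big[u(z)-\operatorname{Re}\big(\zeta(z+1)\big)\big]\ge u_0,$$
where $\gamma$ runs over the unbounded paths starting at $-1$. Every such path crosses every large circle, so $W>u_0$ near $\zeta=0$.

Let $\pi_N=\prod_{i=1}^{N-1}(x-x_i)$, and let $r_N$ be one of $\pi_N$, $x\pi_N$ and $(x-1)\pi_N$. We put
$$v_N(\zeta)=\frac1N\log|R_{N\zeta}r_N(-1)|.$$
For the third choice, $v_N$ is the function $w_N$ of the case $m=1$.

**Lemma 5.1.** *(a) The function $W$ is even in $\tau$ and nonincreasing in $|\tau|$. For $T>0$,*
$$W(\pm T)=\max_{s\ge0}\,[u(-1\pm s)-Ts].$$

*(b) Every subsequence of $v_N$ has a further subsequence converging in $L^1_{\rm loc}(\mathbb C\setminus\{0\})$ to a subharmonic function $v\le W$, with equality on the negative real axis.*

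*(c) Under (2.4), $W(-T)=u_0+o(1/T)$ as $T\to\infty$.*

**Proof.** (a) Since $u(\bar z)=u(z)$, paths can be folded into the more favorable of the upper and lower half-planes. Hence $W$ is the minimax value of $u(x+\mathrm iy)-\alpha(x+1)-|\tau||y|$. For real $\zeta$, we project the path onto the real axis and use $u(x+\mathrm iy)\ge u(x)$.

(b) The upper bound follows from (3.3). Since $r_N$ has constant sign on $(-\infty,-1)$,
$$|R_{-NT}r_N(-1)|=\int_0^\infty e^{-NTs}|r_N(-1-s)|\,ds\ge e^{N(W(-T)-o(1))}.$$
The claim follows from (S).

(c) By Fubini's theorem and dominated convergence,
$$u(-1-s)-u_0=\int_0^\infty\frac{\mu([-1,-1+st])}{t(1+t)}\,dt=o(\sqrt s).$$
The maximizing $s$ in (a) tends to $0$ as $T\to\infty$, and $\varepsilon\sqrt s-Ts\le\varepsilon^2/(4T)$. ∎

**Lemma 5.2.** *Assume that $u$ is convex on $[-1,1]$, or that $u$ is nondecreasing there and $\alpha<0$. Let $\sigma>f_\zeta(-1)$. Then $\sigma=d_\zeta(-1,\infty)$ if and only if $\sigma=f_\zeta(z)$ for some $z\notin[-1,1]$ with $G(z)=\zeta$. At any such point, $G'(z)\ne0$.*

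**Proof.** The function $f=f_\zeta$ is subharmonic on $\mathbb C$. Off $[-1,1]$ it is harmonic and nonconstant, and its critical points there are the solutions of $G(z)=\zeta$.

The set $\{x\in[-1,1]:f(x)<\sigma\}$ is an interval containing $-1$. Its right endpoint $c$ is the only point of $[-1,1]$ at which $f$ can equal $\sigma$. By the minimum principle, every bounded component of $\{f<\sigma\}$ meets $[-1,1]$. Hence $\{f<\sigma\}$ consists of the component $L$ of $-1$ and the unbounded component $O$, which may coincide.

Suppose that $z$ is a critical point at level $\sigma$. Around $z$ there are $k\ge2$ sectors where $f<\sigma$, alternating with sectors where $f>\sigma$. Two of the former cannot lie in the same component. Otherwise, a Jordan curve through $z$ on which $f\le\sigma$ would enclose points where $f>\sigma$, against the maximum principle. Thus $k=2$, $L\ne O$ and $z\in\overline L\cap\overline O$. This gives $G'(z)\neq0$ and $d_\zeta(-1,\infty)=\sigma$.

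Conversely, let $\sigma=d_\zeta(-1,\infty)$, so that $L\ne O$. No point at level $\sigma$ is a local minimum, and therefore $\{f\le\sigma\}=\overline L\cup\overline O$. If these two closures were disjoint, $f$ would exceed $\sigma$ on the boundary of a small neighborhood of $\overline L$. This would force $d_\zeta(-1,\infty)>\sigma$. Hence there is a point $z\in\overline L\cap\overline O$.

The function $f$ cannot be strictly increasing in a fixed direction throughout a neighborhood of $z$, because then only one component would approach $z$. So $z$ is a critical point, unless $z=c$.

To exclude $z=c$, we claim that $du\ge\beta\,dx$ on a real neighborhood of $c$, for some $\beta>\alpha$. In the monotone case we take $\beta=0$. In the convex case, $f(c)>f(-1)$ gives $u'(c-)>\alpha$, which suffices if $c<1$.

If $c=1$, we also need $G(1+)\ge u'(1-)$. We may assume that $G(1+)<\infty$. The function $K(s)=-\frac1s\int_0^s t^{-1}\log|1-t|\,dt$ is bounded on $(0,\infty)$ and tends to $1$ at $0$. Moreover,
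$$\frac1s\int_0^s\frac{u(1)-u(1-t)}t\,dt=\int K\Big(\frac s{1-x}\Big)\frac{d\mu(x)}{1-x}.$$
Letting $s\to0$ gives $u'(1-)=G(1+)$, and the claim follows.

On $\mathbb R$, the function $u$ has locally bounded variation. Off $\mathbb R$, the derivative $\partial_xu$ is the Poisson integral of the measure $du$. By the claim, $f$ is strictly increasing in the horizontal direction on a complex neighborhood of $c$. Therefore $z\ne c$. ∎

In the convex case, Lemma 5.2 proves (2.3). Near any point where $W>u_0$, it also gives $W=\Psi\circ G^{-1}$ for a local inverse of $G$. Hence
$$W\text{ is harmonic on }\{W>u_0\}.\tag{5.1}$$
In the monotone case, (5.1) holds within $\mathbb H_-$.

The next lemma deals with the region where $W=u_0$.

**Lemma 5.3.** *Assume (2.4). Let $q_N\in\mathbb P_N$ be real and satisfy $|q_N^{(k)}(0)|\le|r_N^{(k)}(-1)|$ for all $k$, with equality for $k=0$. Let $\widehat q_N$ be its Laplace transform. Suppose that a subsequence of $\frac1N\log|\widehat q_N(N\zeta)|$ converges in $L^1_{\rm loc}$, on a half-plane $\operatorname{Re}\zeta>T_0>0$, to a subharmonic function $v\le u_0$. Then $v\equiv u_0$.*

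**Proof.** Let $T>T_0$. Expanding $q_N$ in Laguerre polynomials, which all equal $1$ at the origin, we get
$$\frac{q_N(0)^2}{2NT(N+1)}\le\int_0^\infty q_N(s)^2e^{-2NTs}\,ds=\sum_k\frac{(-1)^kq_N^{(k)}(0)}{k!}\,\widehat q_N^{\,(k)}(2NT).$$
By Cauchy's estimates, the last sum is at most
$$\max_{|\zeta-2T|\le T}|\widehat q_N(N\zeta)|\ \sum_k\frac{|r_N^{(k)}(-1)|}{(NT)^k}.$$
The derivatives of $r_N$ at $-1$ alternate in sign. Hence this sum equals $NT\,|R_{-NT}r_N(-1)|$, which is at most $e^{N(W(-T)+o(1))}$. By (R2), (S) and Lemma 5.1(c),
$$\max_{|\zeta-2T|\le T}v\ge2u_0-W(-T)=u_0-o(1/T).\tag{5.2}$$

Suppose that $v\not\equiv u_0$. Then $v\le u_0-c$, with $c>0$, on a closed disc in the half-plane. Outside this disc, the maximum principle bounds $u_0-v$ from below by a positive multiple of the Green function of the half-plane with pole at the center. For large $T$, this Green function is at least $c'/T$ on $|\zeta-2T|\le T$. This contradicts (5.2). ∎

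**Proof of Theorem 2.2.** Formula (2.3) has been proved. Assume that $\mu$ has a bounded density $\rho$, so that (2.4) holds. Let $v$ be a limit as in Lemma 5.1(b).

By Lemma 5.1(a), the open set $\{W>u_0\}$ is connected. Indeed, from any of its points one can move vertically to the real axis and then towards $0$, and the set contains a punctured neighborhood of $0$. By (5.1), Lemma 5.1(b) and the maximum principle, $v=W$ on this set.

By convexity, there is $T_0>0$ such that $u(x)\le u_0+T_0(x+1)$ for all $x\ge-1$. Hence $W=u_0$ for $\alpha\ge T_0$. Since $|\partial_yu|\le\pi\|\rho\|_\infty$, a vertical path shows that $W=u_0$ also for $|\tau|\ge\pi\|\rho\|_\infty$. By Lemma 5.1(a), the interior of $\{W=u_0\}$ is therefore connected.

We apply Lemma 5.3 with $q_N(s)=r_N(s-1)$, for which $\widehat q_N(\lambda)=R_\lambda r_N(-1)$. Together with the maximum principle, it gives $v=u_0$ on that interior. Thus $v=W$ on a dense set, and everywhere by upper semicontinuity. We have shown that
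$$v_N\to W\quad\text{in }L^1_{\rm loc}(\mathbb C\setminus\{0\})\tag{5.3}$$
for all three choices of $r_N$. Proposition 3.3 gives the assertion for $m=1$.

Now let the meshes be symmetric, and put $V(\zeta)=\max\{W(\zeta),W(-\zeta)\}$. Symmetry gives $d_{-\zeta}(1,\infty)=d_\zeta(-1,\infty)$, and therefore $t_\zeta\le W(\zeta)+W(-\zeta)$. It follows that
$$W_2=2V.\tag{5.4}$$
By parity, for $m=2$ we have $F_N=\pm2\,Y[\pi_N]\,Y[x\pi_N]$, where
$$Y[r](\lambda)=\frac{R_\lambda r(-1)-R_{-\lambda}r(-1)}{2\lambda}.$$
It is enough to prove that $\frac1N\log|Y[r_N](N\zeta)|\to V$ in $L^1_{\rm loc}$. Every limit is at most $V$.

If $G(z)=\zeta$, then $G(-z)=-\zeta$ and $\Psi(-z)=\Psi(z)+2\alpha$. By (2.3), $W(\zeta)\neq W(-\zeta)$ on the nonempty open set $\{V>u_0,\ \alpha\ne0\}$. On this set, (5.3) gives local convergence to $V$ in measure.

Each component of the interior of $\{V=u_0\}$ meets one of the half-planes $\pm\tau>\pi\|\rho\|_\infty$. Let $q_N$ be the real polynomial defined by $q_N(s)=\operatorname{Re}r_N(-1+\mathrm is)$ for real $s$. It satisfies the hypotheses of Lemma 5.3, and
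$$Y[r_N](\pm\mathrm i\lambda)=-\lambda^{-1}\,\widehat q_N(\lambda).$$
So every limit equals $u_0$ on both half-planes, and hence on that interior. Upper semicontinuity again gives equality with $V$ everywhere. ∎

**Proof of Theorem 2.3.** (i) Let $\zeta_1,\dots,\zeta_N$ be the eigenvalues of $N^{-1}D_N^{(1)}$. By Lemma 3.2 and (3.2), they are nonzero and
$$\prod_{j=1}^N\Big(1-\frac\zeta{\zeta_j}\Big)=\frac{\lambda^{N+1}F_N(\lambda)}{N!}=\sum_{k=0}^N\frac{(N-k)!}{N!}\,e_k(1+x_1,\dots,1+x_N)\,(-\lambda)^k,\tag{5.5}$$
where $e_k$ is the elementary symmetric polynomial of degree $k$.

The Grace–Walsh–Szegő theorem [16] states that every value of a symmetric multiaffine function at points of a closed disc is also attained with all arguments equal to one point of that disc. Thus (5.5) equals $E_N(-\lambda\xi)$ for some $|\xi|\le2$, where $E_N(z)=\sum_{k=0}^Nz^k/k!$. For $|z|\le N/4$,
$$|1-e^{-z}E_N(z)|=\frac1{N!}\Big|\int_0^zt^Ne^{-t}\,dt\Big|\le\Big(\frac{e^{5/4}}4\Big)^N<1 .$$
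Therefore $|\zeta_j|>1/8$ for every $j$.

Suppose that the assertion fails. Along a subsequence, $\nu_N^{(1)}$ then converges weakly to a probability measure $\nu$ supported in $\{\operatorname{Re}\eta\ge0,\ |\eta|\ge1/8\}$, and $w_N$ converges to a function $v$ as in Lemma 5.1(b). Taking $\frac1N\log|\cdot|$ in (5.5) and passing to the limit, we obtain
$$\int\log|1-\zeta/\eta|\,d\nu(\eta)=v(\zeta)+\log|\zeta|+1 .$$
This holds almost everywhere, and hence for every $\zeta\neq0$ by subharmonicity. At $\zeta=-1/t$, Lemma 5.1 gives
$$\Phi(t):=\int\log|t+\eta^{-1}|\,d\nu(\eta)=u_0+1+o(t),\qquad t\downarrow0.\tag{5.6}$$

On the other hand, the linear coefficient in (5.5) gives $\int\eta^{-1}d\nu=\int(1+x)\,d\mu>0$. For $0<t<1$,
$$\Phi'(t)=\int\frac{t+\operatorname{Re}\eta^{-1}}{|t+\eta^{-1}|^2}\,d\nu(\eta)\ge\frac1{81}\int(1+x)\,d\mu(x).$$
This contradicts (5.6).

(ii) Since $u\ge u_0$ on $[-1,1]$, the minimum principle gives
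$$u(z)\ge u_0+\log\big|z+\sqrt{z^2-1}\big|,$$
with the branch that makes the last term nonnegative. At $z=-1+\varepsilon e^{\mathrm i\theta}$, with $|\theta|\le\pi$ and $\varepsilon$ small, that term is at least $c\sqrt\varepsilon\,|\theta|$. For fixed $\zeta\in\mathbb H_-$ and small $\varepsilon$, it follows that
$$f_\zeta(z)-f_\zeta(-1)\ge c\sqrt\varepsilon\,|\theta|+\varepsilon\big(|\alpha|-|\zeta||\theta|\big)\ge\varepsilon|\alpha| .$$
Hence $W>u_0$ on $\mathbb H_-$, and $W$ is harmonic there by (5.1).

By Lemma 5.1(b) and the maximum principle, every limit of $w_N$ equals $W$ on $\mathbb H_-$. By Proposition 3.3, the measures $\nu_N^{(1)}$ are tight and none of their limits charges $\mathbb H_-$. This is asymptotic stability. We also obtain $\nu_\mu^{(1)}(\mathbb H_-)=0$.

(iii) Sufficiency was just proved. If $u$ is convex and not nondecreasing, there are $x^*\in(-1,1]$ and $\alpha<0$ such that
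$$u(x)\le u_0+2\alpha(x+1)\qquad\text{on }[-1,x^*].$$
Follow this segment, and then the vertical ray from $x^*$ on which $\operatorname{Re}(\zeta z)$ increases. For large $|\tau|$, the continuity and logarithmic growth of $u$ give $f_\zeta\le f_\zeta(-1)$ along the whole path.

So the nonnegative function $W-u_0$ vanishes at a point of $\mathbb H_-$ without vanishing identically there. It is therefore not harmonic, and $\nu_\mu^{(1)}(\mathbb H_-)>0$.

Finally, an even nondecreasing potential is constant on $[-1,1]$. In that case $\mu$ is the arcsine measure, which corresponds to $g(y)=-\cos(\pi y)$. ∎

## 6. Interpretation of the theory and examples

### 6.1. The uniform mesh

**Corollary 6.1.** *Let $x_i=-1+2i/N$.*

*(i) The eigenvalues of $N^{-1}D_N^{(1)}$ are asymptotically distributed as $\frac12\log(1+e^{\mathrm i\theta})$, with $\theta$ uniform on $(-\pi,\pi)$. The number of those with negative real part is $N/3+o(N)$.*

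*(ii) The eigenvalue distribution of $N^{-2}D_N^{(2)}$ converges to a mixture of two laws. With weight $1/3$, it is the law of $-\tau^2$, with $\tau$ uniform on $[0,\pi/6]$. With weight $2/3$, it is the law of $\frac14\log^2(1+e^{\mathrm i\theta})$, with $\theta$ uniform on $\{2\pi/3<|\theta|<\pi\}$.*

**Proof.** Here $u''(x)=1/(1-x^2)>0$ on $(-1,1)$, so Theorem 2.2 applies. We have
$$G(z)=\frac12\log\frac{z+1}{z-1},\qquad \Psi(z)=\log|z-1|-1,\qquad u_0=\log2-1 .$$
By (2.3),
$$W-u_0=\log^+\frac1{|e^{2\zeta}-1|}\qquad\text{for }|\tau|<\pi/2,$$
and $W=u_0$ elsewhere.

The map $\zeta\mapsto e^{2\zeta}-1$ is conformal on this strip. It carries $\nu_\mu^{(1)}$ to the uniform measure on the unit circle. Since $|1+e^{\mathrm i\theta}|<1$ exactly when $|\theta|>2\pi/3$, statement (i) follows.

By (5.4), in the strip we have
$$\tfrac12W_2-u_0=\big(|\alpha|-\log|2\sinh\zeta|\big)_+ .$$
Thus $\nu_\mu^{(2)}$ is even and agrees with $\nu_\mu^{(1)}$ on $\mathbb H_-$. On the segment $\alpha=0$, $|\tau|<\pi/6$, it equals $d\tau/\pi$. These three parts have mass $1/3$ each, which proves (ii). ∎

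The real part of the law in (ii) is the distribution of the first $N/3$ exact eigenvalues $-(k\pi/2)^2$, scaled by $N^{-2}$. It corresponds to six nodes per wavelength, the threshold for equispaced interpolation in [10].

### 6.2. Graded meshes and other examples

**Corollary 6.2.** *Let $g(y)=-1+2y^\beta$ with $\beta\ge1$. The meshes $g(i/N)$ are asymptotically stable if and only if $\beta\ge2$. For $\beta>2$, the measure $\nu^{(1)}_{\mu_g}$ has a positive density with respect to area on a nonempty open set.*

**Proof.** For $\beta<2$, condition (2.4) holds. For $\beta\ge2$ and $t=(1+x)/2\in[0,1]$, the identity $\int_0^\infty\log|1-s^{-\beta}|\,ds=\pi\cot(\pi/\beta)$ gives
$$u(x)-u_0=\pi\cot(\pi/\beta)\,t^{1/\beta}+\sum_{k\ge1}\frac{t^k}{k(\beta k-1)} .$$
This function is increasing. The first assertion follows from Theorem 2.3.

Let $\beta>2$. For large $\alpha$, the maximum of $u(x)-\alpha x$ over $x\ge-1$ is attained at a single point $x(\alpha)>-1$ close to $-1$. At this point $u'=\alpha$ and $u''<0$.

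Let $\alpha$ vary near a fixed large value, and consider the half-disc
$$\{z:|z-x(\alpha)|<R,\ \operatorname{Re}z<x(\alpha)\},$$
with $R$ large and fixed. It contains $-1$. Since the node density is bounded below, $u\ge u(x(\alpha))+c\,|\operatorname{Im}z|$ on its diameter. On its arc, $u\ge u(x(\alpha))+1$. For small $|\tau|$, we therefore have $f_\zeta\ge f_\zeta(x(\alpha))$ on the whole boundary.

Together with Lemma 5.1(a), this gives $W(\zeta)=u(x(\alpha))-\alpha(x(\alpha)+1)$. On this open set, $\nu_{\mu_g}^{(1)}$ has density $1/(2\pi|u''(x(\alpha))|)$. ∎

**Remark 6.3.** The results cover the three meshes tested in [2]. The exponential mesh $g_1(y)=-1+2(e^y-1)/(e-1)$ has density $1/(x+c)$, where $c=(e+1)/(e-1)$. Writing $x=\tanh t$, we find
$$u'(x)=\frac{1+2t}{x+c},\qquad (x+c)^2u''(x)=2(x+c)\cosh^2t-1-2t>0 .$$
Its first order eigenvalue distribution is thus given by (2.2) and (2.3), and a positive proportion of its modes is unstable.

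The quadratic mesh $g_2(y)=-1+2y^2$ and the cosine mesh are asymptotically stable. Since the singular value symbol of $g_2$ vanishes on a set of positive measure [2], the presence of such a zero set does not decide asymptotic stability.

**Remark 6.4.** The node distribution alone does not determine the limit. The right Radau nodes form a regular sequence with the arcsine limit. For them, $2D_N^{(1)}$ is the inverse of the Radau IIA coefficient matrix. Its eigenvalues are the poles of the $(N-1,N)$ Padé approximant of $e^z$ [11], and they are $O(N)$ by [8].

For the arcsine measure, however, $W>u_0$ on $\mathbb H_-$, while $W=u_0$ on a right half-plane. So $W$ is not harmonic near infinity, and $\nu_\mu^{(1)}$ has unbounded support. After the displacements of Theorem 2.1(ii), almost surely, for every $R$ a positive proportion of the eigenvalues exceeds $RN$ in modulus. This is a counterpart, for perturbations of the nodes, of the sensitivity to rounding errors observed in [6].

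## 7. Conclusions

We have expressed the limiting spectra of the first and second order histopolation differentiation matrices through mountain pass levels of the mesh potential. The formulas hold for almost every map in $\mathcal G$. They hold for every regular sequence with convex potential and bounded density, with symmetry required at second order. For the transport scheme, quadratic clustering at the inflow point is the threshold for asymptotic stability among the graded meshes $-1+2y^\beta$, and condition (2.4) excludes stability for all regular sequences.

We have not determined the limit for a prescribed mesh map outside the class of Theorem 2.2, nor treated nonconstant weights or variable coefficients. Distribution results also leave $o(N)$ eigenvalues uncontrolled, so asymptotic stability is weaker than the absence of all growing modes. These questions remain open.
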